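# Structural Robustness to Noise Under Feedback Weights: Impact of Distances, Fundamental Limits, and the Critical Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy consensus on a connected undirected graph whose edge weights lie in $[0,1]$ and are adjusted by a centralized controller that observes past states. For graphs of bounded degree, we prove that the least long-run variance is $O(\log^2(2+\tilde\delta))$, where $\tilde\delta$ is the average distance, whatever the number of nodes. Paths attain this order, whereas the tight bound for constant weights is linear in $\tilde\delta$. We then locate the dimension above which feedback guarantees bounded variance. Every bounded-degree family of covering dimension greater than three has bounded variance, including trees whose variance under constant weights grows polynomially. In dimension three, there are bounded-degree trees on which every controller has variance $\Omega(\log n)$. Feedback is essential: a weight schedule fixed in advance never improves on constant weights.

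## I. Introduction

Noise prevents a consensus network from reaching agreement, and the long-run variance of the states measures the disagreement that remains. For constant weights, this variance is determined by the Laplacian spectrum [2]–[4]. Yazıcıoğlu, Abbas, and Shabbir [1] defined the structural vulnerability $\mathcal H^*$ of a graph as the least variance attainable with weights in the unit interval. They proved

$$\frac{(n-1)^2}{2\tilde d n^2}\le \mathcal H^*(\mathcal G)\le\frac{\tilde\delta\,(n-1)}{4n},\tag{1}$$

where $\tilde d$ is the average degree and $\tilde\delta$ is the average distance. Every tree attains the upper bound. Hence no growing family of bounded-degree trees is robust.

We ask how much of this vulnerability remains when the weights may respond to the state. The weights stay symmetric and in $[0,1]$, so every interaction still moves two neighbors toward each other at a bounded gain. Write $\mathcal H^{\rm fb}$ for the least variance in this setting. The results are as follows.

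- For bounded degree, the upper bound in (1) becomes $O(\log^2(2+\tilde\delta))$, and this order is tight. The lower bound in (1) remains valid.
- More generally, $\tilde\delta$ can be replaced by the mean of $n_v^\theta$ over a rooted spanning tree, where $n_v$ counts the descendants of $v$. This holds for $2/3<\theta\le1$ and fails for every $\theta<2/3$.
- For bounded degree, covering dimension greater than three guarantees $\mathcal H^{\rm fb}=O(1)$. Covering dimension three does not.

Earlier limits on this variance concern constant weights [1]–[5] or local linear controllers with one memory state per node [6]. The closest positive results we know concern graphical load balancing. There, Bansal and Feldheim [7] obtained a gap polylogarithmic in $n$ by sending bounded flows through a hierarchy of subsets; see also [8]. Lemmas 3.4 and 3.5 adapt that idea. Rectifying noise with diodes is also an old idea [9].

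Bounds independent of $n$ require a further mechanism. We use the noise of many nodes to build a large potential difference, which drives a large flow through a bottleneck. Informally, a bottleneck of length $\ell$ needs states of size $\ell$ on $\ell$ nodes. The cost $\ell^3$ is affordable when the bottleneck serves many more than $\ell^3$ nodes, which explains the critical dimension.

Section II gives the definitions, and Section III contains the results and proofs. Section IV compares examples, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\|\cdot\|_p$ for the $\ell^p$ norm. The map $\Pi_U$ restricts a vector to a node set $U$ and subtracts its mean. We omit $U$ when it is clear. Positive constants $c,C$ depend only on the maximum degree $\Delta$ and on the fixed exponents $\theta,d$.

Several arguments involve a sufficiently large size parameter $m$. There, $X\lesssim Y$ means $X\le(\log m)^CY$, and $\Lambda=\lceil\log^4m\rceil$. An event holds *with overwhelming probability* (w.o.p.) if, for every $p$, it fails with probability at most $C_pm^{-p}$. Statements about an operation are conditional on the history at its start. Sizes and durations are rounded up to integers.

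### B. Graph Theory Basics

Let $\mathcal G=(V,E)$ be connected, with $n\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ on $\mathbf 1^\perp$, and $\lambda_2\ge n^{-2}$. In a rooted tree, $n_v$ is the number of descendants of $v$, including $v$. Define the *branching cost*

$$\mathcal W_\theta(\mathcal G)=\min\ \frac1n\sum_{v\in V}n_v^\theta,$$

where the minimum is over rooted spanning trees. Such costs are familiar from branched transport [10], [11]. A breadth-first tree from the best root gives $\mathcal W_1\le1+\tilde\delta$.

A family has *covering dimension at least $d$* if, for some $A\ge1$ and all $r\ge1$, each member is covered by at most $\max\{1,Anr^{-d}\}$ balls of radius $r$.

We use two facts about trees. First, a tree with at least $s$ nodes can be partitioned into subtrees with sizes in $[s,(\Delta+1)s]$. To do so, repeatedly detach a deepest node with at least $s$ remaining descendants, together with those descendants. Then merge the remainder with an adjacent part.

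Second, order each component of a rooted forest by depth-first preorder. The set $A_e$ of nodes below an edge $e$ is then an interval. Partition each component into intervals with sizes in $[2^j,2^{j+1})$, keeping smaller components whole. Let $P_j$ average over these intervals. Then $P_0=I$. If all components have at least $s$ nodes, then

$$|(I-P_j)\mathbf 1_{A_e}|^2\le 2^{j+2},\qquad |P_jy|^2\le\frac{\|y\|_1^2}{\min\{2^j,s\}}.\tag{2}$$

### C. Consensus Networks

Let $W$ be a standard Brownian motion in $\mathbb R^n$, and consider

$$dx=-L_{w(t)}x\,dt+dW,\qquad x(0)=0.$$

A *policy* is a progressively measurable process $w(t)\in[0,1]^E$. The controller can recover $W$ from past states and weights.

**Definition.** The *structural vulnerability under feedback* is

$$\mathcal H^{\rm fb}(\mathcal G)=\inf_w\ \limsup_{T\to\infty}\frac1{nT}\int_0^T\mathrm E|\Pi x(t)|^2dt .$$

Restricting to constant weights gives $\mathcal H^*=\frac1{2n}\sum_{i\ge2}\lambda_i^{-1}$ [1].

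Suppose that all edges leaving $U$ have weight zero during $[0,t]$. Itô's formula for $(|\Pi_Ux|^2+|U|t)^{1/2}$, with $t$ fixed, shows that every policy satisfies

$$\Pr\Big\{\sup_{[0,t]}|\Pi_Ux|>|\Pi_Ux(0)|+2\sqrt{|U|t}+\lambda\sqrt t\Big\}\le e^{-\lambda^2/2}.\tag{3}$$

We use (3) between integer times. It also shows that failures of overwhelming events have negligible expected cost over polynomial horizons.

## III. Main Results

### A. Fundamental Limits

Consider a policy of finite cost and put $y=\Pi x$. Choose $T_j\to\infty$ along which $\mathrm E|y(T_j)|^2$ is bounded. Let $\langle\cdot\rangle$ denote the limit of expected time averages along a subsequence on which the quantities used converge. For every symmetric $Q$, Itô's formula gives

$$2\langle y^TQL_wy\rangle=\operatorname{tr}(Q\Pi).\tag{4}$$

**Theorem 3.1.** *On any connected graph, every policy independent of the noise has cost at least $\mathcal H^*$. Moreover,*

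$$\mathcal H^{\rm fb}\ge\frac{\big(\sum_{i\ge2}\lambda_i^{-1/2}\big)^2}{2n(n-1)}\ge\frac{(n-1)^2}{2\tilde dn^2}.\tag{5}$$

*Proof.* For the first claim, condition on the schedule. Let $\phi$ be a unit eigenvector of $L$ with eigenvalue $\lambda>0$. The variance of $\phi^Tx(t)$ is $I_t=\int_0^t|z(r)|^2dr$, where $z'=-L_{w(t-r)}z$ and $z(0)=\phi$.

Put $p=\phi^Tz$ and $D=z^TL_wz$. Then $(|z|^2)'=-2D$, and $|p'|\le\sqrt{\lambda D}$ because $0\preceq L_w\preceq L$. With $q=p^2\sqrt D/|z|^2$,

$$\Big(\frac{p^4}{2\lambda|z|^2}\Big)'\ge\frac{q^2-2|p|\sqrt\lambda\,q}{\lambda}\ge-|z|^2 .$$

Integrating and using $|z(t)|^2\le I_t/t$ gives $I_t\ge1/(2\lambda+1/t)$. Now sum over an eigenbasis.

For (5), let $Q=L^{-1/2}$ on $\mathbf 1^\perp$. Then $|QL_wy|^2\le y^TL_wy$, and $\langle y^TL_wy\rangle=(n-1)/2$ by (4). Applying (4) to $Q$ and using Cauchy–Schwarz gives $(\operatorname{tr}Q)^2\le2(n-1)\langle|y|^2\rangle$. The last inequality in (5) follows from Jensen's inequality and $\sum_i\lambda_i=n\tilde d$. ∎

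### B. Steering with Rectified Noise

We first show that the weights can produce any small mean flow. Put $\kappa=1/(4\Delta)$. For a forest $\mathcal F$ with incidence matrix $B$, put $M_{\mathcal F}=e^{-\kappa BB^T}$.

**Lemma 3.2.** *There is $\gamma=\gamma(\Delta)\in(0,1)$ with the following property. For any initial state and any edge vector $g$ with $\|g\|_\infty\le\gamma$, some policy using only $\mathcal F$ achieves*

$$x(1)=M_{\mathcal F}x(0)+W(1)+B(g+r),$$

*where $\mathrm Ee^{a^Tr}\le e^{C|a|^2}$ for all $a$.*

*Proof.* Let $\Gamma=B^TB$, so $\|\kappa\Gamma\|_{\infty\to\infty}\le1/2$. Let $x^\circ$ be the trajectory with constant weights $\kappa$ on $\mathcal F$, and let $y^\circ=B^Tx^\circ$. For $t\in[1/2,1]$, each $y_e^\circ(t)$ is Gaussian with variance at least $2te^{-t}>1/2$. Thus $\chi(y)=\min\{1,(|y|-1)_+\}$ satisfies $\mathrm E\chi(y_e^\circ(t))\ge c$. Define

$$\vartheta=\Big(\int_0^{1/2}e^{-\kappa\Gamma s}ds\Big)^{-1}g,\qquad f_e(t)=\vartheta_e\frac{\chi(y_e^\circ(t))}{\mathrm E\chi(y_e^\circ(t))}$$

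on $[1/2,1]$, and set $f=0$ earlier. A Neumann series gives $\|\vartheta\|_\infty\le4\gamma$. Set

$$x(t)=x^\circ(t)+B\int_0^te^{-\kappa\Gamma(t-s)}f(s)\,ds .$$

For small $\gamma$, we have $\|f\|_\infty\le\kappa/2$ and $\|B^Tx-y^\circ\|_\infty\le1/2$. Hence $|(B^Tx)_e|\ge1/2$ whenever $f_e\ne0$. The weights $w_e=\kappa-f_e/(B^Tx)_e$, with $w_e=\kappa$ when $f_e=0$, lie in $[0,1]$ and generate $x$. The remainder is

$$r=\int_{1/2}^1e^{-\kappa\Gamma(1-s)}(f(s)-\vartheta)\,ds-\int_0^1\!\!\int_0^{1-s}\kappa e^{-\kappa\Gamma u}du\,B^TdW(s).$$

The variable $a^Tr$ is centered and $C|a|$-Lipschitz in the Cameron–Martin norm. A centered $b$-Lipschitz Gaussian functional $F$ satisfies $\mathrm Ee^F\le e^{b^2/2}$ [12], which proves the claim. ∎

Apply such steps on a prescribed sequence of forests, with matrices $M_k$. Let $e_0=0$ and $e_{k+1}=M_ke_k+B_kr_k$. We have $|B_k^Ty|^2\le C(|y|^2-|M_ky|^2)$. Conditioning backward and telescoping therefore gives

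$$\mathrm E\exp(a^Te_k)\le\exp(C|a|^2)\qquad\text{for all }k,a.\tag{6}$$

The *virtual state* $z=x-e$ obeys

$$z_{k+1}=M_kz_k+u_k+W(k+1)-W(k),\qquad u_k=B_kg_k.\tag{7}$$

An input $u$ with zero sum on each component requires the flow $g_e=\mathbf 1_{A_e}^Tu$. Controls for (7) can be superposed while their total flow is at most $\gamma$. If a request exceeds $\gamma$, we use $g=0$. Thus (6) always holds.

**Lemma 3.3 (Flushing).** *Let $v$ have zero sum on each component of $\mathcal F$, and let $M=M_{\mathcal F}$. The inputs $u_l=-M^{l+1}v/t$, $0\le l<t$, remove $v$ along the trajectory $(1-l/t)M^lv$.*

*(a) On each component, the flow is at most the $\ell^1$ norm of $v$ there, divided by $t$.*

*(b) Suppose $t=2^q$ and $v=(I-P_q)\xi$, where $\xi$ is centered Gaussian with covariance at most $\sigma^2I$. Then each flow has variance at most $C\sigma^2/t$.*

*Proof.* The trajectory and (a) are immediate. For (b), note that $|(I-M^l)\mathbf 1_{A_e}|^2\le\mathbf 1_{A_e}^T(I-M^l)\mathbf 1_{A_e}\le l$. With (2), this gives $|(I-P_q)M^l\mathbf 1_{A_e}|^2\le Ct$ for $l\le t$. ∎

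**Lemma 3.4 (Holding).** *On a fixed tree with $N\ge2$ nodes, (7) with $z_0=0$ admits a control with flows at most $\gamma/2$ such that*

$$\sum_{k\le t}\mathrm E|\Pi z_k|^2\le CtN\log^2N\qquad(t\ge1).$$

*For each $k$, also $\|\Pi z_k\|_\infty\le e^{C\sqrt{\log N}}$ w.o.p. in $N$, uniformly in $k$.*

*Proof.* Bisect the preorder recursively, in at most $D=\lceil\log_2N\rceil$ rounds. For an interval $I$ with halves $I',I''$, put

$$\psi_I=\frac{\mathbf 1_{I'}}{|I'|}-\frac{\mathbf 1_{I''}}{|I''|},\qquad\sigma_I^2=|\psi_I|^{-2}\in[\tfrac12,\tfrac{|I|}4].$$

These vectors form an orthogonal basis of $\mathbf 1^\perp$. Expand

$$\zeta_k:=\Pi W(k)+\sum_{l<k}u_l=\sum_I\omega_I(k)\psi_I .$$

The coefficients have independent driving noises, of variances $\sigma_I^2$.

Put $\rho=1/(2\sqrt D)$. At each step, define $F$ on the cut positions $0,\dots,N$ from the top down, starting with $F(0)=F(N)=0$. At the splitting position of $I$, let $\bar F_I$ be the linear interpolation of the two endpoint values. Assign to that position the value

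$$\bar F_I-\rho(1-|\bar F_I|)\operatorname{sgn}\omega_I .$$

Inductively, $1-|F|\ge(1-\rho)^D\ge e^{-\sqrt D}$. Apply

$$u=-\sum_I\alpha_I\operatorname{sgn}(\omega_I)\psi_I,\qquad\alpha_I=\tfrac\gamma4\rho(1-|\bar F_I|).$$

The partial sums of $u$ equal $\gamma F/4$. Since each $A_e$ is an interval, all flows are at most $\gamma/2$.

The process $\bar F_I$ depends only on the noises of the strict ancestors of $I$. Given those noises, $\omega_I$ is symmetric. The function $\varphi(F)=(1-F)^{-2}+(1+F)^{-2}$ is convex, and each symmetric displacement multiplies its expectation by at most $1+6\rho^2$. Hence $\mathrm E\varphi(\bar F_I)\le2e^{3/2}$, and $\mathrm E\alpha_I^{-2}\le CD$.

Drop the index $I$. If $|\omega|\ge\alpha$, the conditional expected increment of $\omega^4$ is at most $-\alpha|\omega|^3+6\sigma^2\omega^2+3\sigma^4$. Otherwise it is at most $C\sigma^4$. In both cases it is at most $-\sigma^2\omega^2+C\sigma^6\alpha^{-2}$. Telescoping bounds the time average of $\mathrm E\omega_I^2$ by $CD\sigma_I^4$. The time average of $\mathrm E|\zeta_k|^2$ is therefore at most $CD\sum_I\sigma_I^2\le CND^2$.

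Summation by parts gives

$$\Pi z_k=\zeta_k-\sum_{j=1}^k(I-M)M^{j-1}\zeta_{k-j}.\tag{8}$$

On each eigenspace of $M$, this convolution has a kernel of $\ell^1$ norm at most two. This proves the first assertion.

For the second, use $\alpha_I\ge\alpha_0:=\gamma\rho e^{-\sqrt D}/4$. Comparing $\omega_I$ since its last sign change with a random walk of drift $-\alpha_0$ gives

$$\Pr\{|\omega_I(k)|>2+y\}\le2e^{-2\alpha_0y/\sigma_I^2}.$$

Thus $\|\zeta_k\|_\infty$ has exponential tails on the scale $e^{C\sqrt{\log N}}$.

It remains to bound the kernel in (8) on $\ell^\infty$, which we do by Stein's interpolation argument [13]. The norm $\|M^\upsilon\|_{\infty\to\infty}$ is one for $\upsilon>0$ and at most $\sqrt N$ for $\operatorname{Re}\upsilon\ge0$. By the maximum principle, it is at most $N^{|\arg\upsilon|/\pi}$. Cauchy's estimate gives $\|(I-M)M^j\|_{\infty\to\infty}\le C\log N/(j+1)$. The spectral gap also bounds this norm by $\sqrt Ne^{-cj/N^2}$. The sum over $j$ is $O(\log^2N)$, and Minkowski's inequality in (8) finishes the proof. ∎

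From an arbitrary state, *holding* means applying this control to the new noise. Then $x_k=M^kx_0+z_k+e_k$. Over a polynomial horizon, holding increases $\|\Pi x\|_\infty$ by at most $N^{o(1)}$ at integer times, w.o.p.

We also need to remove noise while the forest changes. Call a sequence of symmetric doubly stochastic matrices *tame* if every consecutive product splits into at most six consecutive products of the form $A^TA$, with $A$ doubly stochastic.

**Lemma 3.5 (Cleaning).** *Consider $\tau\le m$ steps of a tame sequence on at most $(\Delta+1)m$ nodes. Let $\mathcal F$ be a forest whose components have at least $s$ nodes. Suppose flows on $\mathcal F$ are available at prescribed working steps.*

*Let disturbances $P_q\xi_i$ arrive at prescribed times, at least $2^q$ working steps apart, where $2^q\le\tau$. Assume the $\xi_i$ are independent centered Gaussians with covariances at most $2^qI$. Then there is a linear control whose flows have variance at most $C\log m/\Lambda$. At all times, the total response $\nu$ satisfies*

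$$\operatorname{Var}\nu_v\lesssim1+\tau/s,\qquad\|\operatorname{Cov}\nu\|\lesssim\tau .$$

*Proof.* Divide the working steps after each arrival into stages $j=q,q+1,\dots$ of lengths $\Lambda2^j$. At each step of stage $j$, apply $(P_{j+1}-P_j)\xi_i/(\Lambda2^j)$. At most $C\Lambda2^{j-q}$ disturbances are in stage $j$ at once. By (2), they contribute at most $C/\Lambda$ to a flow variance. There are $O(\log m)$ stages.

Fix a time $t$ and a vector $a$. Put $p(k)=(M_{t-1}\cdots M_k)^Ta$ for $k\le t$, and $p(k)=0$ later. Let $\bar p_{i,j}$ be the average of $p$ over the input times of stage $j$, and let $\bar p_{i,q-1}$ be its value at the arrival. Summation by parts shows that the coefficient of $\xi_i$ in $a^T\nu$ is

$$G_i=\sum_{j\ge q}P_j(\bar p_{i,j-1}-\bar p_{i,j}).\tag{9}$$

Only terms with $2^j\le C\tau$ contribute. Hence $|G_i|\lesssim|a|$, which gives the covariance bound.

Now take $a=\mathbf 1_{\{v\}}$, so that $p(k)$ is a probability vector for $k\le t$. For doubly stochastic $A$, the inequalities of Jensen and Pinsker give the standard entropy bound (cf. [14])

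$$\operatorname{Ent}(A^TAp)-\operatorname{Ent}p\ge\operatorname{Ent}(Ap)-\operatorname{Ent}p\ge\mathrm{KL}(p\,\|\,A^TAp)\ge\tfrac12\|p-A^TAp\|_1^2 .$$

Put $\mathcal E(k)=\operatorname{Ent}p(k)$ for $k\le t$, and $\mathcal E(k)=-1$ later. This function is monotone, with range $O(\log m)$. Tameness gives

$$\|p(k)-p(k')\|_1^2\le12|\mathcal E(k)-\mathcal E(k')|.$$

For fixed $j$, the intervals from each arrival to the end of its stage $j$ overlap at most $C\Lambda2^{j-q}$ times. Therefore $\sum_i\|\bar p_{i,j-1}-\bar p_{i,j}\|_1^2\lesssim2^{j-q}$. By (2) and (9),

$$\operatorname{Var}\nu_v\le2^q\sum_i|G_i|^2\lesssim\sum_{2^j\le C\tau}\frac{2^j}{\min\{2^j,s\}}\lesssim1+\frac\tau s.\qquad∎$$

### C. Fast Equalization Through Bottlenecks

Fix $\theta\in(2/3,1]$ and put $\eta=(\theta-2/3)/32\le1/96$. A *cluster of level $m$* is a rooted subtree with size in $[m,(\Delta+1)m]$. Its *trunk* $Z$ consists of the nodes with at least $m^{1-8\eta}$ descendants in the cluster. The cluster is *light* if $|Z|\le m^{1/3-16\eta}$, and *heavy* otherwise. Its state is *calm* if $\|\Pi x\|_\infty\le m^\eta$.

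Bounded flows can need time of order $m$ to remove an imbalance of unit amplitude. A light cluster can be equalized polynomially faster.

**Lemma 3.6 (Burst).** *From a calm state, a light cluster of level $m$ admits a policy of deterministic duration $\tau\lesssim m^{1-7\eta}$ such that, w.o.p.,*

$$\sup_{t\le\tau}|\Pi x(t)|^2\lesssim m^{1+2\eta},\qquad\Pi x(\tau)=\Pi(\nu+e).$$

*Here $e$ satisfies (6). The vector $\nu$ is centered Gaussian and known to the controller, with $\operatorname{Var}\nu_v\lesssim m^\eta$ and $\|\operatorname{Cov}\nu\|\lesssim m^{1-7\eta}$.*

*Proof.* Assume the initial mean is zero. Put

$$a=m^\eta,\qquad s=m^{1-8\eta},\qquad X=m^{1/3-8\eta}.$$

*(Geometry and schedule.)* Partition the cluster into $K\le Cm^{8\eta}$ subtrees, called *cells*, with sizes in $[s,(\Delta+1)s]$. Let $\mathcal F$ be the forest of cells. The top of each cell lies in $Z$.

In each cell, choose the $X$ nodes outside $Z$ that are nearest to its top. They form the cell's *buffer*. The union $S$ of the trunk and the buffers is closed under taking ancestors. Since $K|Z|\le CX$, we have $KX\le|S|\le2KX$. Deleting $S$ leaves at most $\Delta|S|$ components, each contained in one cell.

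Let $t_0=\Lambda X^2$. Let $t_1=2^q$ be within a factor of two of $X^2(\log m)^{C_1}$, where $C_1$ is sufficiently large. Put $J=\lceil(\Delta+1)as/X^2\rceil$. The schedule has three phases.

1. Run $Cas$ steps on $\mathcal F$.
2. Repeat $J$ times a *pumping slot* of length $t_0$, followed by $t_1$ steps on $\mathcal F$.
3. Run $Cs$ steps on the whole cluster.

Thus $\tau\lesssim as$. During pumping, edges leaving $S$ have weight zero, and we run the steps of Lemma 3.2 outside $S$.

*(Pumping.)* Choose $\beta_i\in[-1,1]$ so that $2\beta_iJX^2/\sqrt\pi$ is minus the initial sum over cell $i$. Then $\sum_i\beta_i=0$.

Write $\nabla_ex$ for the child's state minus the parent's. Let $b_e$ count the nodes of $S$ below $e$. Trunk edges receive weight one. If the child of $e$ is in buffer $i$, put $h_e=X/b_e\ge1$ and

$$w_e=\frac1{h_e^2\,(2+\beta_i\operatorname{sgn}\nabla_ex)^2}.\tag{10}$$

On $S$, this is a gradient diffusion with convex potential $\frac12\sum_ew_e(\nabla_ex)^2$. Because $S$ is a tree, the stationary differences are independent, with densities proportional to $\exp(-w_e(y)y^2)$. A trunk difference is centered Gaussian with variance $1/2$. A buffer difference has mean $2\beta_ih_e/\sqrt\pi$ and is subgaussian on the scale $Ch_e$.

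Let $\underline w_e$ be the smaller of the possible weights of $e$. Cauchy–Schwarz along paths from the root $o$ gives

$$\sum_{v\in S}(y_v-y_o)^2\le\Big(\max_{\text{paths}}\sum_e\frac{b_e}{\underline w_e}\Big)\sum_e\underline w_e(\nabla_ey)^2 .$$

The numbers $b_e$ strictly decrease along a path. The maximum is therefore at most $|Z||S|+9X^2(1+\log X)\le CX^2\log m$. Two solutions driven by the same noise thus contract, modulo constants, by $e^{-c\log^3m}$ during the slot. By (3), the final differences are w.o.p. superpolynomially close to a stationary sample.

Let $Y$ be this sample, normalized by $Y_o=0$. The same harmonic sum shows that $\|Y\|_\infty\lesssim X$ w.o.p. Consider the sum of $Y$ over the part of $S$ in cell $i$. It is a sum of at most $2X$ independent terms, each of scale $CX$. Its mean is

$$\sum_{e\text{ in buffer }i}b_e\frac{2\beta_ih_e}{\sqrt\pi}=\frac{2\beta_iX^2}{\sqrt\pi},$$

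and its fluctuation is $\lesssim X^{3/2}$ w.o.p. Since $\sum_i\beta_i=0$, the mean of $Y$ over $S$ has magnitude $\lesssim\sqrt X$. Noise also changes the mean of $x$ over $S$ by $\lesssim\sqrt X$.

The slot therefore averages $x$ on $S$ and then adds a vector $f$ supported on $S$, where w.o.p.

$$\|f\|_\infty\lesssim X,\qquad\Big|\sum_{v\in\text{cell }i}f_v-\frac{2\beta_iX^2}{\sqrt\pi}\Big|\lesssim X^{3/2}.\tag{11}$$

Accordingly, during pumping we let $M_k$ act on $S$ by averaging, and we add $f$ at the end. The vector $f$ includes the noise on $S$. This representation is exact except on $S$ inside pumping slots, and (6) remains valid.

The sequence $M_k$ is tame. Indeed, an interval in Phase 2 splits into two partial slots, an odd run of complete slots, and at most one further slot. Each piece has the form $A^TA$. Phases 1 and 3 add at most two pieces.

*(Removing the noise.)* Let the working steps be those outside pumping slots. Apply Lemma 3.5 on $\mathcal F$, with index $0$, to the noise arriving in these steps.

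During each pumping slot, apply Lemma 3.5 separately to the new noise on every component outside $S$. The response has expected squared norm

$$\lesssim m+t_0|S|\lesssim m+KX^3\lesssim m .$$

Its final value $\xi$ is Gaussian with covariance at most $(t_1/\Lambda)I$, if $C_1$ is large. These vectors are independent across slots. Flush $(I-P_q)\xi$ during the next $t_1$ steps, by Lemma 3.3(b). Apply Lemma 3.5 on $\mathcal F$ to the vectors $P_q\xi$.

Together, these controls use flows at most $\gamma/2$ w.o.p. Their total response is centered Gaussian, with squared norm $\lesssim ma$ throughout, w.o.p. Since $\tau/s\lesssim a$, its final value $\nu$ has the stated variances.

*(Removing the initial state.)* By linearity, it remains to follow the initial state and the vectors $f$. In Phase 1, Lemma 3.3(a) makes this part of the state constant on each cell.

Suppose it is constant on cells and bounded by $2a$ before a pumping slot. The slot changes it by a vector supported on $S$. That vector still satisfies (11), because $a\le\sqrt X$. Its $\ell^1$ norm in each cell is $\lesssim X^2$, and its squared norm is $\lesssim KX^3\le m$. During the next $t_1$ steps, Lemma 3.3(a) replaces it by its cell averages, using flows at most $\gamma/2$.

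By the choice of $\beta_i$, each cycle subtracts a fraction $1/J$ of every initial cell sum, with error $\lesssim X^{3/2}$. The accumulated error at a node is $\lesssim JX^{3/2}/s\lesssim a/\sqrt X$. This maintains the bound $2a$. After $J$ cycles, the remaining vector has $\ell^1$ norm

$$\lesssim ma/\sqrt X\le Cm^{5/6+5\eta},$$

which is polynomially smaller than $s$. Phase 3 flushes it to a constant.

All parts of the state have squared norm $\lesssim ma^2$. On $S$ inside a pumping slot, (3) gives the same bound, because $t_0|S|\lesssim m$. A union bound over the polynomially many steps completes the proof. ∎

### D. Impact of Branching Cost and Average Distance

We now apply bursts at a sequence of scales. They are brief enough for their costs to be summable.

**Theorem 3.7.** *For $2/3<\theta\le1$, every connected graph of maximum degree at most $\Delta$ satisfies*

$$\mathcal H^{\rm fb}(\mathcal G)\le C_{\Delta,\theta}\log^2\big(1+\mathcal W_\theta(\mathcal G)\big).$$

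*Proof.* Use only a spanning tree attaining $\mathcal W=\mathcal W_\theta\ge1$. Put $m_*=C_0\mathcal W^{1/\eta}$, with $C_0$ sufficiently large. If $n<m_*$, holding forever proves the result.

*(Hierarchy.)* Otherwise, regard the tree as a cluster of level $n$. Partition each cluster of level $m$ into children of level $m'=m^{1-\eta}$, as long as $m'\ge m_*$. The last level is at most $m_*^2$.

The whole tree has at most $n\mathcal Wm^{-\theta(1-8\eta)}$ nodes with at least $m^{1-8\eta}$ descendants. Each heavy cluster contains more than $m^{1/3-16\eta}$ of them. The fraction of nodes in heavy clusters of level $m$ is therefore at most

$$C\mathcal Wm^{2/3+24\eta-\theta}=C\mathcal Wm^{-8\eta}\le m^{-7\eta}.\tag{12}$$

In particular, the top cluster is light.

*(Policy.)* We define a *run* of an isolated cluster of level $m$. It starts from a calm state and has a prescribed integer duration in $[m^{1-7\eta/2},m]$.

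A heavy cluster holds throughout. A light cluster alternates bursts and *pauses*, beginning and ending with a burst. Pause lengths lie in $[m^{1-4\eta},2m^{1-4\eta}]$. Any prescribed duration can be filled this way, because bursts are much shorter than pauses, and pauses are much shorter than runs.

During a pause, the children are isolated from each other and perform their own runs. The pause lengths are admissible durations at level $m'$. Before each burst, we test whether the cluster is calm. Before each pause, we test whether its children are calm. If a test fails, the cluster holds for the rest of its run.

A light cluster at the last level spends its pauses differently. It holds, and at the same time flushes $(I-P_q)\nu$. Here $\nu$ comes from the preceding burst, and $2^q$ is comparable to $m^{1-6\eta}$. Lemma 3.3(b) shows that this is feasible w.o.p. The coordinates of $P_q\nu$ have variance $\lesssim m^{-\eta}$. The flushed part has integrated squared norm $\lesssim m^{2-5\eta}$. By (6) and Lemma 3.4, the pause has expected cost at most $Cm\log^2m$ per unit time. It ends with $\|\Pi x\|_\infty\le m^{o(1)}$ w.o.p.

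*(The tests pass.)* After a burst at level $m$, we have $\|\Pi x\|_\infty\lesssim m^{\eta/2}$ w.o.p. The children are then calm. During the pause, their means move only by noise. The covariance bound in Lemma 3.6 therefore shows that, w.o.p., throughout the pause,

$$|\text{child mean}-\text{cluster mean}|^2\lesssim m^{1-4\eta}/m'\le m^{-3\eta}.\tag{13}$$

For the test before a burst, we must allow for failures at much smaller levels. Fix a run at level $m$. Call a descendant cluster *large* if its level is at least $m^{\eta/4}$. There are boundedly many large levels, with polynomially many operations in total. Thus, w.o.p. in $m$, the stated bounds hold for all of their bursts, holds, and last-level pauses. So do all instances of (13) at those levels.

If a child is not large, (3) shows that each of its runs ends with $\|\Pi x\|_\infty\le m^{\eta/2}$, w.o.p. in $m$. This holds whatever happens within that run.

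A run of a large descendant ends with a burst or a hold. Such a hold starts from the calm initial state, after a burst, or after a pause. In the last case, (13) bounds its initial amplitude by the children's final amplitudes plus one. Induction over the large levels shows that each such run ends with

$$\|\Pi x\|_\infty\le m^{\eta(1-\eta)}+m^{o(1)}<m^\eta-1 .$$

Together with (13), this shows that every test at level $m$ passes w.o.p.

*(Cost.)* Let $R(\mathcal C)$ be the supremum, over runs of $\mathcal C$, of the expected time average of $|\Pi_{\mathcal C}x|^2$. A heavy cluster has $R(\mathcal C)\le C|\mathcal C|m^{2\eta}$.

In a light cluster, a burst has integrated cost $\lesssim m^{2-5\eta}$. Bursts therefore contribute $\lesssim m^{1-\eta}$ per unit time. In a pause, decompose the state orthogonally into deviations within children and deviations of the children's means. By (13), the latter contribute $\lesssim m^{1-3\eta}$. Failed tests contribute $O(1)$, by (3). Hence

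$$R(\mathcal C)\le\sum_{\text{children }\mathcal C'}R(\mathcal C')+m^{1-\eta/2},$$

except at the last level, where $R(\mathcal C)\le Cm\log^2m_*$. Using (12) and summing over the levels,

$$\frac{R(V)}n\le C\log^2m_*+C\sum_{\text{levels }m}\big(m^{-\eta/2}+m^{-5\eta}\big)\le C\log^2m_* .$$

Finally, repeat runs of duration $n$ on the whole tree. Each ends calm w.o.p. If the final deviation $y$ is not calm, hold for $Cn^2\log(2+|y|)$ steps. The spectral gap and Lemma 3.4 make the state calm w.o.p. Repeat this if necessary. By (3), these repairs have expected cost $O(1)$ per run. Since each run has length $n$, the theorem follows. ∎

**Corollary 3.8.** *Every connected graph of maximum degree at most $\Delta$ satisfies*

$$\frac{(n-1)^2}{2\tilde dn^2}\le\mathcal H^{\rm fb}(\mathcal G)\le C_\Delta\log^2(2+\tilde\delta).$$

*Paths attain the order of the upper bound.*

*Proof.* Use (5) and Theorem 3.7 with $\theta=1$. A path has $\tilde\delta=(n+1)/3$ and $\lambda_{k+1}\le(\pi k/n)^2$. For it, (5) gives $\mathcal H^{\rm fb}\ge(\ln n)^2/(2\pi^2)$. ∎

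### E. Graphs with Extremal Robustness Scaling

For $d\ge3$, define trees $\mathcal T_i^{(d)}$ of maximum degree at most three. Let $\mathcal T_0^{(d)}$ be a single node, and put $\ell_i=\lceil2^{i/d}\rceil$. To form $\mathcal T_i^{(d)}$, join a new root to the roots of two copies of $\mathcal T_{i-1}^{(d)}$ by paths of length $3\ell_i$.

The size of $\mathcal T_i^{(d)}$ is $\Theta(2^i)$. Its depth and average distance are $\Theta(2^{i/d})$. The family has covering dimension at least $d$. To see this in $\mathcal T_D^{(d)}$, take the largest $i\le D$ whose copies have depth at most $r$, and cover each copy by one ball. The remaining paths need at most $\sum_{j>i}2^{D-j+1}(1+3\ell_j/r)\le C2^{D-i}$ balls.

**Theorem 3.9.** *(a) Every family of connected graphs with bounded degree and covering dimension at least $d>3$ has $\mathcal H^{\rm fb}=\Theta(1)$.*

*(b) The trees $\mathcal T_D^{(3)}$ have $\mathcal H^{\rm fb}\ge c\log n$, although $\mathcal W_\theta$ is bounded on them for every $\theta<2/3$.*

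*Proof.* We first show that covering dimension at least $d\ge3$ implies

$$\mathcal W_\theta\le CA\qquad\text{for }\theta<1-1/d.\tag{14}$$

Take covers of radii $2^k$, starting at the least $k$ with $An2^{-kd}\le1$. Its single center is the root, which also serves as $T_k$ for all larger $k$. For decreasing $k$, obtain $T_k$ by joining the centers at radius $2^k$ to $T_{k+1}$ through a shortest-path forest. Finally, attach all remaining nodes to $T_0$ by single edges.

The paths added at stage $k$ have length at most $2^{k+1}$. Thus $|T_k|\le1+CAn2^{-k(d-1)}$. Also, each node has at most $2^{k+1}$ ancestors outside $T_k$, counting itself. Hence $\sum_{v\notin T_k}n_v\le n2^{k+1}$. Taking $2^k$ comparable to $s^{1/d}$ gives, for $s\le n$,

$$|\{v:n_v\ge s\}|\le|T_k|+n2^{k+1}/s\le CAns^{1/d-1}.$$

Summing over dyadic $s$ proves (14).

*(a)* Choose $\theta\in(2/3,1-1/d)$, and apply (14), Theorem 3.7, and (5).

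*(b)* The bound on $\mathcal W_\theta$ follows from (14). Fix a policy of finite cost and a copy of $\mathcal T_i^{(3)}$ with $i\ge1$. Write $\ell=\ell_i$. Let $V_0$ be the sum of $\langle y_v^2\rangle$ over its two top paths. Let $D_0$ be the sum of $\langle w_e(\nabla_ey)^2\rangle$ over their middle thirds.

Let $\chi$ equal one on the middle thirds, decrease linearly to zero at the path ends, and vanish elsewhere. For $e=uv$,

$$\nabla_ey\,\nabla_e(\chi^2y)=(\nabla_e(\chi y))^2-y_uy_v(\nabla_e\chi)^2 .$$

Applying (4) with $Q=\operatorname{diag}(\chi^2)$ gives

$$D_0\le3\ell+V_0/\ell^2.\tag{15}$$

Next, let $\psi$ vanish outside the copy and above the middle thirds. Along these thirds, let it change linearly to $+1$ on one branch and to $-1$ on the other. Keep it constant below them. Then $\psi\perp\mathbf 1$, $|\psi|^2\ge2^i$, and $\sum_e(\nabla_e\psi)^2=2/\ell$. Applying (4) with $Q=\psi\psi^T$, followed by Cauchy–Schwarz and (15), gives

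$$U_0:=\frac{\langle(\psi^Ty)^2\rangle}{|\psi|^2}\ge\frac{|\psi|^2\ell}{8D_0}\ge\frac{2^i}{8(3+V_0/\ell^3)} .$$

Since $\ell^3\ge2^i$, either $V_0\ge2^i$ or $U_0\ge2^i/32$.

The vectors $\psi$ of different copies are orthogonal, because each has zero sum and is constant on every smaller copy. Each node lies in the top paths of at most two copies. Summing over the $2^{D-i}$ copies at each level gives

$$3\langle|y|^2\rangle\ge D2^D/32 .$$

Since $n=\Theta(2^D)$, the claim follows. ∎

## IV. Examples

The following orders come from (1) and Section III. For the complete binary tree, $\mathcal W_\theta$ is bounded for every $\theta<1$.

| Graph | Constant weights or fixed schedules | Feedback weights |
|---|---|---|
| Path | $\Theta(n)$ | $\Theta(\log^2n)$ |
| $\mathcal T_D^{(3)}$ | $\Theta(n^{1/3})$ | between $c\log n$ and $C\log^2n$ |
| $\mathcal T_D^{(d)}$, $d>3$ | $\Theta(n^{1/d})$ | $\Theta(1)$ |
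| Complete binary tree | $\Theta(\log n)$ | $\Theta(1)$ |

In particular, feedback achieves bounded variance with maximum degree three and only $n-1$ edges.

## V. Conclusion

On graphs of bounded degree, feedback within the unit interval changes the worst-case dependence of the variance on the average distance from linear to squared logarithmic. Covering dimension guarantees bounded variance exactly when it exceeds three. This condition is sufficient for a given family, but it is not necessary.

The policies are centralized, use memory, and have large constants. We have not treated distributed implementation, unbounded degrees, or the endpoint $\theta=2/3$. It also remains open whether $\tilde\delta$ in Corollary 3.8 can be replaced by $\mathcal H^*$, as it can for trees.

## References

[1] Y. Yazıcıoğlu, W. Abbas, and M. Shabbir, "Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs," arXiv:1908.11308.

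[2] G. F. Young, L. Scardovi, and N. E. Leonard, "Robustness of noisy consensus dynamics with directed communication," *American Control Conference*, 2010.

[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] M. Siami and N. Motee, "Fundamental limits and tradeoffs on disturbance propagation in linear dynamical networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] J. R. Johnson and M. Walters, "Optimal resistor networks," arXiv:2206.08095.

[6] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[7] N. Bansal and O. N. Feldheim, "The power of two choices in graphical allocation," *STOC*, 2022.

[8] O. Okechukwu, "Sharper bounds for graphical two-choice allocation," arXiv:2611.01369.

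[9] L. Brillouin, "Can the rectifier become a thermodynamical demon?" *Phys. Rev.*, vol. 78, 1950.

[10] E. N. Gilbert, "Minimum cost communication networks," *Bell Syst. Tech. J.*, vol. 46, 1967.

[11] Q. Xia, "Optimal paths related to transport problems," *Commun. Contemp. Math.*, vol. 5, 2003.

[12] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[13] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[14] F. Buscemi, S. Das, and M. M. Wilde, "Approximate reversibility in the context of entropy gain, information gain, and complete positivity," *Phys. Rev. A*, vol. 93, 2016.
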